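# On the gap between weak minima and minima of nonconvex sets in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among convex bodies, the rotund ones are those whose weak minima are minima for every solid ordering cone. In this paper we determine how far this property can survive without convexity, even approximately. Let $K$ be a closed convex cone with a base in a Banach space of dimension at least two, and let $A$ be closed and $K$-bounded. If $K$ is fully regular, we bound from below, in terms of the nonconvexity of $A+K$, the supremum over all dilating cones of the distance between a weak minimum and a point of $A$ dominating it. The constant is optimal for each such $K$, and no bound of this kind holds if $K$ is not fully regular. When all solid pointed cones are admitted, a similar bound holds for every closed set, in terms of the boundary of its closed convex hull. The proofs rest on a Bishop–Phelps type theorem which supports a set at all the vertices of a simplex. Equilibrium problems given by a potential are also discussed.

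*Keywords:* Weak minima; Approximate minima; Rotund sets; Fully regular cones; Bishop–Phelps theorem; Stability

## 1. Introduction

Weak minimal points behave well under perturbations. If a sequence of sets converges in the sense of Painlevé–Kuratowski, then limits of weak minima are weak minima, with no convexity assumption (see [4, Corollary 3.1], and [7] for recent stability results). For minimal points this is false, and the usual remedy is a hypothesis under which the two notions coincide. Miglierina and Molho [9] used rotundity for this purpose. Durea [4, Proposition 3.4] proved the converse: a closed convex set with nonempty interior is rotund if and only if its weak minima and its minima coincide for every closed convex cone with nonempty interior. For nonconvex sets he turned to approximate minima and to enlargements of the cone.

We ask whether these devices allow the coincidence to be extended beyond convex sets. Suppose that, for every cone which dilates a given cone $K$, each weak minimum of $A$ is a $\delta$ minimum, that is, it is dominated only by points at distance at most $\delta$. We prove that $\delta$ is then at least a fixed multiple of $\sup_{z\in\operatorname{conv}A}d(z,A+K)$, provided that the space is complete, $K$ is fully regular and has a base, and $A$ is closed and $K$-bounded. We find the optimal multiple, which is $2^{1/p}$ for the positive cone of $\ell^p$, $1\le p<\infty$. Among cones with a base, the bound characterizes the fully regular ones. A second bound, for the family of all solid pointed cones, needs no boundedness. It shows that a closed subset of a Banach space whose weak minima are always minima contains the boundary of its closed convex hull.

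For compact sets in finite dimension such statements are elementary, because each boundary point of the convex hull is a convex combination of points of the set lying in one supporting hyperplane. This argument fails already for bounded sets in a Hilbert space (Example 3.1). The closest results we know which derive convexity from uniqueness of minimizers, those of Volle, Hiriart-Urruty and Zălinescu [13], use linear perturbations together with weak lower semicontinuity or well-posedness. For a characterization of convexity by tangent cones, see [3]. The support cone theorems of Bishop and Phelps [1,11] apply to general closed sets, but they provide one point of contact. Our main tool provides several points of contact at once, with control on their convex hull. It combines the ordering argument of [1] with the pivoting step of the simplex method.

Section 2 contains the notation and this support theorem. The lower bounds, their optimality and the examples which delimit them are in Section 3. In Section 4 we draw consequences for vector equilibrium problems.

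## 2. Preliminaries

Unless otherwise stated, $X$ is a real Banach space of dimension at least two, sets are nonempty, and *cone* means closed convex pointed cone. We write $D(x,r)$ for the closed ball, and $x\le_K y$ if $y-x\in K$. For $A\subset X$, a cone $C$ and $\delta\ge0$, put
$$\delta\text{-}\operatorname{Min}(A,C)=\{a\in A\mid A\cap(a-C)\subset D(a,\delta)\},\qquad \operatorname{Min}(A,C)=0\text{-}\operatorname{Min}(A,C).$$
These are the approximate minima of Tanaka [12], also studied in [4, Section 3]. If $\operatorname{int}C\ne\emptyset$, put
$$\operatorname{WMin}(A,C)=\{a\in A\mid A\cap(a-\operatorname{int}C)=\emptyset\}.$$

We denote by $\mathcal D$ the family of all cones with nonempty interior. For a cone $K\neq\{0\}$, the family of its *dilating cones* is
$$\mathcal D(K)=\{C\in\mathcal D\mid K\setminus\{0\}\subset\operatorname{int}C\}.$$
Let $K^\#$ be the set of all $f\in X^*$ which are positive on $K\setminus\{0\}$. A cone $K\ne\{0\}$ has a base if and only if $K^\#\neq\emptyset$. A set $A$ is *$K$-bounded* if $A\subset D(0,R)+K$ for some $R>0$.

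Following Krasnosel'skii [8], a cone is *fully regular* if every norm bounded monotone sequence converges. Examples are the cones with a bounded base and the positive cones of the spaces $L^p(\mu)$, $1\le p<\infty$. The first two items of the next lemma are classical (see [8,10]); we include the short proofs.

**Lemma 2.1.** *Let $K$ be a cone.*

(i) *$K$ is fully regular if and only if every bounded monotone sequence has a convergent subsequence. In this case there is $\nu\ge1$ such that $0\le_Kx\le_Ky$ implies $\|x\|\le\nu\|y\|$.*

(ii) *Let $K$ be fully regular, let $x\in M\subset X$, and let $M\cap(x-K)$ be bounded. Then $x-K$ meets $\eta\text{-}\operatorname{Min}(M,K)$ for every $\eta>0$. If $M$ is closed, then $x-K$ meets $\operatorname{Min}(M,K)$.*

(iii) *If $K\ne\{0\}$ is fully regular, $f\in K^\#$ and $\varepsilon>0$, then*
$$K_{f,\varepsilon}=\{x\mid d(x,K)\le\varepsilon f(x)\}$$
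*is a fully regular member of $\mathcal D(K)$, and $f>0$ on $K_{f,\varepsilon}\setminus\{0\}$.*

(iv) *If $f\in X^*$ and $\|f\|=1$, then $P_f=\{x\mid\|x\|\le2f(x)\}$ is a fully regular member of $\mathcal D$.*

**Proof.** (i) Assume the subsequence property. If no $\nu$ exists, choose $0\le_Kx_n\le_Ky_n$ with $\|x_n\|=1$ and $\|y_n\|\le2^{-n}$. The sequence $y_1+\dots+y_{n-1}+x_n$ is bounded and increasing. Hence a subsequence of $(x_n)$ converges to a unit vector in $K\cap-K$, which is impossible. Now let $(s_n)$ be increasing with $s_{n_k}\to s$. For $n\ge n_k$ we have $0\le_Ks-s_n\le_Ks-s_{n_k}$, so $s_n\to s$. Decreasing sequences are handled by a change of sign, and the converse is obvious.

(ii) If the first assertion fails, we obtain a decreasing sequence in $M\cap(x-K)$ all of whose steps are longer than $\eta$. This contradicts full regularity. If $M$ is closed, choose successively $x\ge_Ky_1\ge_Ky_2\ge_K\cdots$ with $y_n\in n^{-1}\text{-}\operatorname{Min}(M,K)$. The limit $y$ belongs to $M$, and $y\le_Ky_n$ for all $n$. If $u\in M$ and $u\le_Ky$, then $\|u-y_n\|\le n^{-1}$ for all $n$, so $u=y$.

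(iii) Since $d(\cdot,K)$ is continuous and sublinear, $K_{f,\varepsilon}$ is closed, convex and stable under positive multiples. Its interior contains $K\setminus\{0\}$. If $x\in K_{f,\varepsilon}$ and $f(x)\le0$, then $x\in K$, whence $x=0$. In particular $K_{f,\varepsilon}$ is pointed.

Let $u_n$ be the increments of a bounded $K_{f,\varepsilon}$-increasing sequence. Then $\sum f(u_n)<\infty$. Write $u_n=k_n+w_n$ with $k_n\in K$ and $\|w_n\|\le\varepsilon f(u_n)+2^{-n}$. The series $\sum w_n$ converges absolutely. Thus $\sum k_n$ has bounded partial sums, and it converges because $K$ is fully regular.

(iv) Clearly $P_f\in\mathcal D$. The increments of a bounded $P_f$-increasing sequence satisfy $\sum\|u_n\|\le2\sum f(u_n)<\infty$. $\square$

**Lemma 2.2.** *Let $P\in\mathcal D$ and $u\notin P$. Then $C=P-\mathbb R_+u$ belongs to $\mathcal D$, and $\operatorname{int}C=\operatorname{int}P-\mathbb R_+u$.*

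**Proof.** Suppose that $p_n-t_nu$ converges, where $p_n\in P$ and $t_n\ge0$. Then $(t_n)$ is bounded, since otherwise $u$ would be a cluster point of $(p_n/t_n)$. It follows that $C$ is closed. If $(p-tu)+(p'-t'u)=0$ with $p,p'\in P$ and $t,t'\geq0$, then $(t+t')u\in P$. Hence $t=t'=0$ and $p=p'=0$, so $C$ is pointed. Finally, if $x\in\operatorname{int}C$, then $x-e\in C$ for some small $e\in\operatorname{int}P$, so $x\in\operatorname{int}P-\mathbb R_+u$. The other inclusion is clear. $\square$

We close the section with the support theorem. When $S$ is a singleton, relation (1) says that its element is a minimal point.

**Theorem 2.1.** *Let $P$ be a fully regular cone. Let $A$ be closed and $K$-bounded for some cone $K$ with $K\setminus\{0\}\subset\operatorname{int}P$ (for bounded $A$ one can take $K=\{0\}$). Let $\Omega$ be an open set such that $\Omega-P\subset\Omega$ and $\Omega\cap\operatorname{conv}A\ne\emptyset$. Then there is a finite affinely independent set $S\subset A$ such that $\Omega\cap\operatorname{conv}S\neq\emptyset$ and*
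$$A\cap\big(\operatorname{aff}S-(P\setminus\{0\})\big)=\emptyset. \tag{1}$$

**Proof.** Let $A\subset D(0,R)+K$, and let $\nu$ be the constant of Lemma 2.1(i) for $P$. For every $x$, the set $(x-P)\cap\operatorname{conv}A$ is bounded. Indeed, its points have the form $w+k$ with $\|w\|\le R$ and $0\le_Pk\le_Px-w$.

Let $A^{(m)}$ be the set of convex combinations of at most $m+1$ points of $A$. Fix the least $m\ge0$ for which $A^{(m)}$ meets $\Omega$. If $m=0$, Lemma 2.1(ii) gives $a\in\Omega\cap\operatorname{Min}(A,P)$, and we take $S=\{a\}$. Assume from now on that $m\ge1$. The choice of $m$ has the following consequence.

$(*)$ *If $S\subset A$ has at most $m+1$ points and $\operatorname{conv}S$ meets $\Omega$, then $\operatorname{conv}S$ is an $m$-dimensional simplex. Moreover, every convex subset of $\Omega\cap\operatorname{aff}S$ which meets this simplex lies in its relative interior.*

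The first assertion follows from Carathéodory's theorem. The second follows by connectedness, because the relative boundary of the simplex lies in $A^{(m-1)}$ and so misses $\Omega$.

The set $A^{(m)}$ need not be closed. For this reason we look for a minimal element in a set of affine maps.

*Step 1: the set of affine maps.* Take $\bar z\in A^{(m)}$ and $r>0$ with $D(\bar z,r)\subset\Omega$, and put $\eta=r/(6\nu m)$. By Lemma 2.1(ii) there is
$$z^0\in\eta\text{-}\operatorname{Min}(A^{(m)},P),\qquad z^0\le_P\bar z .$$
Then $D(z^0,r)\subset\Omega$. Choose $S^0\subset A$ with at most $m+1$ points and $z^0\in\operatorname{conv}S^0$. By $(*)$, the linear space $\operatorname{aff}S^0-z^0$ has dimension $m$. By Auerbach's lemma it has a basis of unit vectors $v_1,\dots,v_m$ such that $\|\sum t_iv_i\|\ge\max|t_i|$ for all $t\in\mathbb R^m$. Put
$$|t|=\sum_i|t_i|,\qquad T=\{t\in\mathbb R^m\mid |t|\le1\},\qquad L^0(t)=z^0+r\sum_it_iv_i .$$

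Consider the Banach space of affine maps $L:\mathbb R^m\to X$ with the norm $\max_{t\in T}\|L(t)\|$, ordered by the cone $\mathcal P=\{L\mid L(T)\subset P\}$. This cone is fully regular: a bounded monotone sequence converges at each vertex of $T$, hence uniformly on $T$. Define
$$\mathcal M=\big\{L\mid L\le_{\mathcal P}L^0,\ \ L(0)\in\operatorname{conv}\big(A\cap L(\mathbb R^m)\big)\big\}.$$
Clearly $L^0\in\mathcal M$.

Let $L\in\mathcal M$. Then $L(T)\subset D(z^0,r)-P\subset\Omega$. By Carathéodory's theorem there is a set $S_L\subset A\cap L(\mathbb R^m)$ with at most $m+1$ points such that $L(0)\in\operatorname{conv}S_L$. From $(*)$ we obtain
$$\operatorname{aff}S_L=L(\mathbb R^m),\qquad L(T)\subset\operatorname{ri}\operatorname{conv}S_L\subset A^{(m)}. \tag{2}$$
Since $L(0)\le_Pz^0$, the map $\Delta=L^0-L$ satisfies $\|\Delta(0)\|\le\eta$. For $t\in T$, the vectors $\Delta(t)$ and $\Delta(-t)$ belong to $P$ and their sum is $2\Delta(0)$. Hence $\|\Delta(t)\|\le2\nu\eta$. Thus $\mathcal M$ is bounded, and
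$$\|L(t)-L(0)\|\ge r/m-2\nu\eta-\eta\ge3\eta\qquad\text{if }|t|=1. \tag{3}$$
Moreover,
$$L(t)-L(0)\notin P\qquad\text{if }|t|=1. \tag{4}$$
Otherwise $L(-t)\le_PL(0)\le_Pz^0$. By (2), both $L(-t)$ and $L(0)$ would then lie in $D(z^0,\eta)$, against (3).

*Step 2: $\mathcal M$ is closed.* Let $L_n\in\mathcal M$ and $L_n\to L$. Then $L\le_{\mathcal P}L^0$. Write $L_n(0)$ as a convex combination
$$L_n(0)=\sum_{i=0}^m\lambda_{n,i}L_n(t_{n,i}),\qquad L_n(t_{n,i})\in A.$$
Suppose that, for some $i$, we have $s_n=|t_{n,i}|\to\infty$ along a subsequence. We may assume that $t_{n,i}/s_n$ converges. Then
$$u_n=L_n(t_{n,i}/s_n)-L_n(0)=\big(L_n(t_{n,i})-L_n(0)\big)/s_n$$
converges to some $u$, and $u\ne0$ by (3). Since $d(u_n,K)\le(R+\|L_n(0)\|)/s_n\to0$, we get $u\in K\setminus\{0\}\subset\operatorname{int}P$. Hence $u_n\in P$ for large $n$, contradicting (4).

All the sequences $(t_{n,i})_n$ are therefore bounded. Along a subsequence, $t_{n,i}\to t_i$ and $\lambda_{n,i}\to\lambda_i$. Then $L(0)=\sum\lambda_iL(t_i)$, and $L(t_i)\in A$ because $A$ is closed. So $L\in\mathcal M$.

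*Step 3: pivoting.* By Lemma 2.1(ii) there is $L\in\operatorname{Min}(\mathcal M,\mathcal P)$. Put $S=S_L=\{x_0,\dots,x_m\}$ and $z=L(0)\in\Omega\cap\operatorname{conv}S$. Let $\mu_0,\dots,\mu_m$ be the barycentric coordinates on $\operatorname{aff}S$. By (2), they are positive on $L(T)$.

Suppose that (1) fails, so that $x=h-p\in A$ with $h\in\operatorname{aff}S$ and $p\in P\setminus\{0\}$. Choose $j$ maximizing $\mu_j(h)/\mu_j(z)$. Then $\mu_j(h)>0$. With $\theta=\mu_j(z)/\mu_j(h)$ we have
$$z=\theta h+\sum_{i\ne j}\big(\mu_i(z)-\theta\mu_i(h)\big)x_i, \tag{5}$$
and this is a convex combination by the choice of $j$. The affine map
$$\Phi(y)=y-\frac{\mu_j(y)}{\mu_j(h)}\,p\qquad(y\in\operatorname{aff}S)$$
sends $h$ to $x$ and fixes $x_i$ for $i\neq j$. Let $L'=\Phi\circ L$. Applying $\Phi$ to (5) gives $L'(0)\in\operatorname{conv}(A\cap L'(\mathbb R^m))$. For every $t\in T$, the vector $L(t)-L'(t)$ is a positive multiple of $p$. Hence $L'\in\mathcal M$, $L'\le_{\mathcal P}L$ and $L'\ne L$. This contradicts the minimality of $L$. $\square$

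## 3. Lower bounds for approximate minima

For $C\in\mathcal D$, define
$$\gamma(A,C)=\sup\{\|a-b\|\mid a\in\operatorname{WMin}(A,C),\ b\in A\cap(a-C)\},$$
with the convention $\sup\emptyset=0$. Thus $\gamma(A,C)\le\delta$ means that $\operatorname{WMin}(A,C)\subset\delta\text{-}\operatorname{Min}(A,C)$, and $\gamma(A,C)=0$ means that $\operatorname{WMin}(A,C)=\operatorname{Min}(A,C)$.

A single cone cannot detect nonconvexity, as any pair of incomparable points shows. As in [4, Proposition 3.4], we let the cone vary:
$$\gamma_K(A)=\sup_{C\in\mathcal D(K)}\gamma(A,C),\qquad \gamma(A)=\sup_{C\in\mathcal D}\gamma(A,C).$$
We compare these numbers with
$$\rho_K(A)=\sup_{z\in\operatorname{conv}A}d(z,A+K),\qquad \rho(A)=\sup_{z\in\operatorname{bd}\operatorname{cl}\operatorname{conv}A}d(z,A).$$
Note that $\rho_K(A)=0$ if and only if $\operatorname{cl}(A+K)$ is convex. For $K=\{0\}$, $\rho_K$ is the measure of nonconvexity of [5]. The constants in our bounds are of Jung type:
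$$J_K=\sup\{\rho_K(S)\mid S\text{ finite},\ \operatorname{diam}S\le1\},\qquad J=J_{\{0\}}.$$
Since $X\setminus\{0\}$ is connected, there is always a vector $w\notin K\cup-K$, and then $\rho_K(\{-w,w\})>0$. Hence $0<J_K\le J\le1$.

**Theorem 3.1.** *Let $K\ne\{0\}$ be a cone with a base. The following are equivalent:*

(a) *$K$ is fully regular;*

(b) *$\gamma_K(A)\ge\rho_K(A)/J_K$ for every closed $K$-bounded set $A$;*

(c) *if $A$ is closed and bounded, and $\operatorname{WMin}(A,C)=\operatorname{Min}(A,C)$ for every $C\in\mathcal D(K)$, then $\operatorname{cl}(A+K)$ is convex.*

*In* (b), *$J_K$ cannot be replaced by a smaller positive number.*

**Proof.** (a)⇒(b). We may assume that $\delta=\gamma_K(A)$ is finite. Fix $f\in K^\#$, $z\in\operatorname{conv}A$ and $\varepsilon>0$. Apply Theorem 2.1 with $P=K_{f,\varepsilon}$ and $\Omega=\operatorname{int}D(z,\varepsilon)-P$. We obtain a finite set $S\subset A$ satisfying (1) and a point $y\in\Omega\cap\operatorname{conv}S$.

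Let $a,b$ be distinct points of $S$ and put $u=b-a$. Since $a=b-u$, relation (1) gives $u\notin P$. By Lemma 2.2, $C=P-\mathbb R_+u$ belongs to $\mathcal D(K)$, and
$$a-\operatorname{int}C=a+\mathbb R_+u-\operatorname{int}P\subset\operatorname{aff}S-(P\setminus\{0\}).$$
Thus $a\in\operatorname{WMin}(A,C)$, while $b\in a-C$. It follows that $\operatorname{diam}S\le\delta$. By homogeneity, $d(y,A+K)\le J_K\delta$.

Write $y=z+w-p$ with $\|w\|<\varepsilon$ and $p\in P$. Since $A$ is $K$-bounded, $\beta=\inf f(A)$ is finite, and $f(y)\ge\beta$. Hence
$$d(p,K)\le\varepsilon f(p)\le\varepsilon\big(f(z)+\varepsilon\|f\|-\beta\big).$$
We also have $d(z,A+K)\le d(y,A+K)+d(p,K)+\varepsilon$. Letting $\varepsilon\to0$ gives $d(z,A+K)\le J_K\delta$.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $K$ is not fully regular. By Lemma 2.1(i) there is a bounded decreasing sequence $(s_n)$ with no convergent subsequence, and we may take its terms distinct. The set $M$ of its terms is closed. Choose $w$ with $d(w,K)>\operatorname{diam}M$ and $d(-w,K)>\operatorname{diam}M$, and put
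$$A=(M-w)\cup(M+w).$$
For every $C\in\mathcal D(K)$ we have $s_n-s_{n+1}\in\operatorname{int}C$, so $\operatorname{WMin}(A,C)$ and $\operatorname{Min}(A,C)$ are both empty. On the other hand, $s_1\in\operatorname{conv}A$ and
$$d(s_1,A+K)\ge\min\{d(w,K),d(-w,K)\}-\operatorname{diam}M>0.$$
So (c) fails.

The last assertion follows from the definition of $J_K$, because $\gamma_K(S)\le\operatorname{diam}S$ for every finite set $S$. $\square$

We can now describe all the closed $K$-bounded sets with zero gap.

**Corollary 3.1.** *Let $K\neq\{0\}$ be a fully regular cone with a base, and let $A$ be closed and $K$-bounded. Then $\operatorname{WMin}(A,C)=\operatorname{Min}(A,C)$ for every $C\in\mathcal D(K)$ if and only if $\operatorname{cl}(A+K)$ is convex and every $f\in K^\#$ has at most one minimizer on $A$.*

**Proof.** Assume the equality. Convexity follows from Theorem 3.1. Suppose that $f\in K^\#$ has two minimizers $a\ne b$ on $A$. Then $b-a\notin K_{f,1}$. By Lemma 2.2, the cone $C=K_{f,1}-\mathbb R_+(b-a)$ belongs to $\mathcal D(K)$, and $f>0$ on $\operatorname{int}C$. Thus $a\in\operatorname{WMin}(A,C)\setminus\operatorname{Min}(A,C)$, a contradiction.

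Conversely, let $C\in\mathcal D(K)$ and $a\in\operatorname{WMin}(A,C)$. The open convex set $a-\operatorname{int}C$ misses $A+K$, so it misses the convex set $\operatorname{cl}(A+K)$. By separation there is $f\ne0$, nonnegative on $C$, which attains its minimum over $A$ at $a$. Since $f>0$ on $\operatorname{int}C$, we have $f\in K^\#$. Every $b\in A\cap(a-C)$ also minimizes $f$ on $A$, whence $b=a$. $\square$

When all cones in $\mathcal D$ are admitted, no boundedness assumption is needed.

**Theorem 3.2.** *For every closed set $A\subset X$ one has $\gamma(A)\ge\rho(A)/J$. If $X$ is infinite-dimensional, $J$ cannot be replaced by a smaller positive number.*

**Proof.** We may assume that $\delta=\gamma(A)$ is finite. By the Bishop–Phelps theorem [1], the support points of a closed convex subset of a Banach space are dense in its boundary. So it suffices to prove $d(z,A)\le J\delta$ for a support point $z$ of $\operatorname{cl}\operatorname{conv}A$. After a translation, $z=0$ and there is $f\in X^*$ with $\|f\|=1$ and $f\ge0$ on $A$.

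Put $P=P_f$, fix $0<\varepsilon<1$, and let $\Omega=\operatorname{int}D(0,\varepsilon^2)-P$. There is a finite set $S_0\subset A$ whose convex hull meets $\Omega$. Choose $e\in\operatorname{int}P$ with $S_0\subset e-P$. The set $A'=A\cap(e-P)$ is closed and contained in $D(e,2f(e))$. Theorem 2.1 gives a finite set $S\subset A'$ and a point $y\in\Omega\cap\operatorname{conv}S$ such that
$$A'\cap\big(\operatorname{aff}S-(P\setminus\{0\})\big)=\emptyset. \tag{6}$$
Write $y=w-p$ with $\|w\|<\varepsilon^2$ and $p\in P$. Since $f(y)\ge0$, we have $f(p)<\varepsilon^2$. Therefore
$$f(y)<\varepsilon^2,\qquad\|y\|\le3\varepsilon^2. \tag{7}$$

We claim that
$$\|a-b\|\le\delta+2f(b)\qquad\text{whenever }a,b\in S\text{ and }f(b)\le f(a). \tag{8}$$
Put $v=b-a$, so that $f(v)\le0$. We may suppose that $\|v\|>2f(b)$. Consider
$$M=\{p\in P\mid a+t(v-p)\in A\text{ for some }t\ge1\},$$
which contains $0$. For $p\in M$ and a corresponding $t$ we have
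$$0\le f(a)+tf(v)-tf(p)\le f(b)-tf(p),$$
so $t\|p\|\le2f(b)$. Hence $M\subset D(0,2f(b))$. Also, $M$ is closed, since the numbers $t$ remain bounded along any sequence in $M$ with a nonzero limit. By Lemma 2.1(ii), applied to $-M$, there is a $P$-maximal element $q$ of $M$.

Put $u=v-q$. Then $\|u\|\ge\|v\|-2f(b)>0$ and $f(u)\le0$, so $u\notin P$. Let $C=P-\mathbb R_+u\in\mathcal D$. Suppose that $x\in A\cap(a-\operatorname{int}C)$, that is, $x=a+su-p\in A$ with $s\ge0$ and $p\in\operatorname{int}P$. If $s\ge1$, then $q+p/s\in M$, against the maximality of $q$. If $s<1$, then
$$x=(a+sv)-(sq+p)\in[a,b]-(P\setminus\{0\})\subset e-P,$$
so $x\in A'$, against (6). Therefore $a\in\operatorname{WMin}(A,C)$. Since $q\in M$, we have $a+tu\in A\cap(a-C)$ for some $t\ge1$. Thus $\delta\ge\|u\|\ge\|v\|-2f(b)$, which proves (8).

Let $b_0$ minimize $f$ on $S$. By (7), $f(b_0)<\varepsilon^2$. The set $S'=\{x\in S\mid f(x)\le\varepsilon\}$ contains $b_0$, and $\operatorname{diam}S'\le\delta+2\varepsilon$ by (8). In the representation of $y$ as a convex combination of the points of $S$, those outside $S'$ have total weight at most $\varepsilon$, by (7). Replace each of them by $b_0$. By (8), we get $y'\in\operatorname{conv}S'$ with $\|y-y'\|\le\varepsilon(\delta+2\varepsilon^2)$. Consequently,
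$$d(0,A)\le3\varepsilon^2+\varepsilon(\delta+2\varepsilon^2)+J(\delta+2\varepsilon),$$
and we let $\varepsilon\to0$.

If $X$ is infinite-dimensional and $S$ is any finite set, then $\operatorname{conv}S$ equals its boundary. Hence $\rho(S)=\rho_{\{0\}}(S)$, while $\gamma(S)\le\operatorname{diam}S$. This proves the optimality. $\square$

The next corollary removes the convexity and interiority assumptions from the necessity part of [4, Proposition 3.4], in the setting of Banach spaces.

**Corollary 3.2.** *Let $A$ be closed and $G=\operatorname{cl}\operatorname{conv}A$. If $\operatorname{WMin}(A,C)=\operatorname{Min}(A,C)$ for every $C\in\mathcal D$, then $\operatorname{bd}G\subset A$ and every nonzero $f\in X^*$ has at most one minimizer on $G$. The converse holds if $A$ is bounded or convex.*

**Proof.** The inclusion follows from Theorem 3.2. If a norm-one functional $f$ had two minimizers $a\neq b$ on $G$, they would belong to $\operatorname{bd}G\subset A$. Then $a$ would be a weak minimum but not a minimum for the cone $P_f-\mathbb R_+(b-a)$.

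For the converse, let $a\in\operatorname{WMin}(A,C)$. The set $a-\operatorname{int}C$ misses $G$. This is clear if $A$ is convex. If $A$ is bounded, it holds because $a-\operatorname{int}C$ is connected, unbounded and disjoint from $\operatorname{bd}G$. By separation, $a$ minimizes on $G$ some $f\ne0$ which is nonnegative on $C$. So does every $b\in A\cap(a-C)$, whence $b=a$. $\square$

If $\operatorname{int}G\ne\emptyset$, the uniqueness condition says that $G$ is rotund. If $\operatorname{int}G=\emptyset$, the inclusion says that $A$ is convex.

We now compute the constants in two standard situations. The first is Jung's classical estimate.

**Proposition 3.1.** (i) *In an infinite-dimensional Hilbert space, $J=2^{-1/2}$.*

(ii) *If $K$ is the positive cone of an infinite-dimensional space $L^p(\mu)$, with $\mu$ $\sigma$-finite and $1\le p<\infty$, then $J_K=2^{-1/p}$. Hence $\gamma_K(A)\ge2^{1/p}\rho_K(A)$ for every closed $K$-bounded set $A$, and the factor is optimal.*

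**Proof.** Let $y=\sum\lambda_ix_i$ be a convex combination of points at mutual distances at most $1$.

(i) We have $\sum_i\lambda_i\|x_i-y\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2\le\frac12$. Conversely, $n\geq2$ orthonormal vectors form a set of diameter $\sqrt2$ whose distance from its barycenter is $\sqrt{1-1/n}$.

(ii) Here $d(y,x_i+K)=\|(x_i-y)^+\|$. By convexity and symmetry,
$$\sum_i\lambda_i\|(x_i-y)^+\|^p\le\sum_{i,j}\lambda_i\lambda_j\|(x_i-x_j)^+\|^p=\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^p\le\frac12 .$$
Conversely, a set $S$ of $n\geq2$ positive unit vectors with disjoint supports has diameter $2^{1/p}$, and its barycenter is at distance $1-1/n$ from $S+K$. Finally, $K$ is fully regular and has a base, so Theorem 3.1 applies. $\square$

The bounds also limit the convergence results of [4]. Recall that $a\in A$ is an $(\varepsilon,k^0)$ minimum with respect to $C$ if $A\cap(a-\varepsilon k^0-C)=\emptyset$.

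**Corollary 3.3.** *Let $K\neq\{0\}$ be a fully regular cone with a base, let $A$ be closed and $K$-bounded, and let $0\le\delta<\rho_K(A)/J_K$. Then there are $C\in\mathcal D(K)$ and $a\in A\setminus\delta\text{-}\operatorname{Min}(A,C)$ such that:*

(i) *$a$ is an $(\varepsilon,k^0)$ minimum of $A$ with respect to $C$ for all $\varepsilon>0$ and $k^0\in\operatorname{int}C$;*

(ii) *$a\in\liminf\operatorname{Min}(A_n,C)$ for some closed sets $A_n$ converging to $A$ in the Hausdorff distance.*

*The same holds, with $C\in\mathcal D$, for every closed set $A$ and every $0\le\delta<\rho(A)/J$.*

**Proof.** Theorem 3.1 or Theorem 3.2 gives $C$ and $a\in\operatorname{WMin}(A,C)\setminus\delta\text{-}\operatorname{Min}(A,C)$. For $k^0\in\operatorname{int}C$, the set $a-\varepsilon k^0-C$ lies in $a-\operatorname{int}C$, so it misses $A$. This proves (i). It also shows that $a-k^0/n$ is a minimum of $A_n=A\cup\{a-k^0/n\}$, which proves (ii). $\square$

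Our first example shows that the gap cannot in general be detected by linear functionals.

**Example 3.1.** Let $X$ be the Hilbert space $\mathbb R\times\ell^2$, and let $\Lambda$ be an injective compact operator on $X$. Consider the equivalent strictly convex norm
$$N(t,x)=\max\{|t|,\|x\|\}+\|\Lambda(t,x)\|.$$
Norms of this kind are familiar from the theory of nearest points (see [2]). Put
$$G=\{N\le1\},\qquad A=\{(t,x)\in G\mid\|x\|\ge|t|\}.$$
Let $(t,x)\in G\setminus A$. Take an orthonormal sequence $(e_n)$ orthogonal to $x$, and set $y_n=(t,\,x+(t^2-\|x\|^2)^{1/2}e_n)$. Then $y_n\to(t,x)$ weakly, and $N(y_n)\to N(t,x)$ because $\Lambda$ is compact. The points $y_n/\max\{1,N(y_n)\}$ belong to $A$ and have the same weak limit. Hence $\operatorname{cl}\operatorname{conv}A=G$.

Since $G$ is rotund, every nonzero functional has at most one minimizer on the closed bounded set $A$. However, the two boundary points of $G$ on the axis $\mathbb R\times\{0\}$ are not in $A$. Theorem 3.2 gives $\gamma(A)\ge\sqrt2\,\rho(A)>0$.

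The other two examples concern the hypotheses.

**Example 3.2.** One cannot omit $K$-boundedness from Theorem 3.1(b). In $\mathbb R^2$, let $K=\{0\}\times\mathbb R_+$ and
$$A=\{(s,t)\mid t\ge-\sqrt{1+s^2}\}.$$
Then $A+K=A$, $\operatorname{conv}A=\mathbb R^2$ and $\rho_K(A)=\infty$. The complement $U$ of $A$ is the interior of a rotund set. If $a\in\operatorname{WMin}(A,C)$ and $c\in C\setminus\{0\}$, then $a$ and $a-2c$ lie in $\operatorname{cl}U$, so $a-c\in U$. Therefore $\gamma(A)=0$. The equality of the two sets of minima is not vacuous here: for $C=\{(s,t)\mid t\ge|s|\}$, every boundary point of $A$ is minimal.

**Example 3.3.** Both lower bounds fail in every incomplete separable normed space $X$. We use a convex set without support points, whose existence is due to Fonf [6]. Here is a construction.

Take $\xi$ in the completion of $X$, with $\xi\notin X$. Write $\xi=\sum_{j\ge1}2^{-j}u_j$ with $u_j\in X$ and $u_j\to0$. Extend $(u_j)$ to a null sequence $(y_j)\subset X$ with dense linear span. The set
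$$W=X\cap\Big\{\sum t_jy_j-\xi\ \Big|\ \sum|t_j|\le1\Big\}$$
is the trace on $X$ of a compact convex set. So it is closed, convex and totally bounded, and it contains $0$.

Let $x=\sum t_jy_j-\xi\in W$ and $f\in X^*\setminus\{0\}$. Infinitely many $t_j$ are nonzero, since $\xi\notin X$. Choose $i$ and $\sigma=\pm1$ with $f(\sigma y_i)<0$. Then choose $j$ with $t_j\ne0$ and $|f(y_j)|<|f(y_i)|$. The point $x-t_jy_j+\sigma|t_j|y_i$ belongs to $W$, and $f$ is smaller there than at $x$. Thus no nonzero functional attains its minimum on $W$. By separation, $\operatorname{WMin}(W,C)=\emptyset$ for all $C\in\mathcal D$.

Let $K$ be a ray, choose $w$ with $d(\pm w,K)>\operatorname{diam}W$, and put $A=(W-w)\cup(W+w)$. This set has no weak minima, so $\gamma_K(A)=\gamma(A)=0$. Yet $0\in\operatorname{conv}A$ and $d(0,A+K)>0$, so $\rho_K(A)>0$. Also $\rho(A)>0$, because the totally bounded set $\operatorname{cl}\operatorname{conv}A$ has empty interior.

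## 4. Applications to vector equilibrium problems

In this section $A$ is a closed subset of a normed space $X$, $Y$ is a Banach space of dimension at least two, and $Q\neq\{0\}$ is a fully regular cone with a base in $Y$. Let $F:X\times X\rightrightarrows Y$ satisfy $0\in F(a,a)$ for $a\in A$, and let $C\in\mathcal D(Q)$.

In the terminology of [4], a point $\bar a\in A$ solves $\operatorname{VEP}(F,A,C)$ if $0\in\operatorname{Min}(F(\bar a,A),C)$, and it solves $\operatorname{WVEP}(F,A,C)$ if $0\in\operatorname{WMin}(F(\bar a,A),C)$. It is a $\delta$ solution of $\operatorname{VEP}(F,A,C)$ if $0\in\delta\text{-}\operatorname{Min}(F(\bar a,A),C)$. We consider problems given by a potential.

**Proposition 4.1.** *Let $g:X\to Y$ be such that $g(A)$ is closed and $Q$-bounded, and let $F(x,u)=\{g(u)-g(x)\}$.*

(i) *The problems $\operatorname{WVEP}(F,A,C)$ and $\operatorname{VEP}(F,A,C)$ have the same solutions for every $C\in\mathcal D(Q)$ if and only if $\operatorname{cl}(g(A)+Q)$ is convex and every $f\in Q^\#$ has at most one minimizer on $g(A)$.*

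(ii) *Let $0\le\delta<\rho_Q(g(A))/J_Q$. There are $C\in\mathcal D(Q)$ and $\bar a\in A$ such that $\bar a$ is not a $\delta$ solution of $\operatorname{VEP}(F,A,C)$, although it solves $\operatorname{VEP}(F_n,A,C)$ for every $n\ge1$. Here $k^0\in\operatorname{int}C$ is arbitrary and*
$$F_n(x,u)=F(x,u)+n^{-1}\min\{1,\|u-x\|\}\,k^0 .$$

**Proof.** Since $F(\bar a,A)=g(A)-g(\bar a)$, item (i) follows from Corollary 3.1 applied to $g(A)$.

For (ii), Theorem 3.1 gives $C$ and $\bar a$ such that $g(\bar a)$ is a weak minimum, but not a $\delta$ minimum, of $g(A)$. If $u\in A\setminus\{\bar a\}$ and $F_n(\bar a,u)\subset-C$, then $g(u)-g(\bar a)\in-\operatorname{int}C$, which is impossible. As $F_n(\bar a,\bar a)=\{0\}$, the point $\bar a$ solves $\operatorname{VEP}(F_n,A,C)$. $\square$

If $g$ is Lipschitz, the maps $x\mapsto F_n(x,A)$ have a common Lipschitz constant. They converge uniformly, in the Hausdorff distance, to the map $x\mapsto F(x,A)$, which has closed graph. So the assumptions (A1) and (A2) of [4, Proposition 4.2] are satisfied. That result concludes that cluster points of weak solutions are weak solutions. Proposition 4.1(ii) shows that, for every such $g$ and every $0\le\delta<\rho_Q(g(A))/J_Q$, there is a dilating cone for which even a limit of exact solutions of $\operatorname{VEP}(F_n,A,C)$ fails to be a $\delta$ solution of $\operatorname{VEP}(F,A,C)$.

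## References

[1] E. Bishop, R.R. Phelps, The support functionals of a convex set, in: Proc. Sympos. Pure Math., vol. VII, Amer. Math. Soc., Providence, RI, 1963, pp. 27–35.

[2] J.M. Borwein, S. Fitzpatrick, Existence of nearest points in Banach spaces, Canad. J. Math. 41 (1989) 702–720.

[3] J.M. Borwein, R. O'Brien, Tangent cones and convexity, Canad. Math. Bull. 19 (1976) 257–261.

[4] M. Durea, On the existence and stability of approximate solutions of perturbed vector equilibrium problems, J. Math. Anal. Appl. 333 (2007) 1165–1179.

[5] J. Eisenfeld, V. Lakshmikantham, On a measure of nonconvexity and applications, Yokohama Math. J. 24 (1976) 133–140.

[6] V.P. Fonf, On supportless convex sets in incomplete normed spaces, Proc. Amer. Math. Soc. 120 (1994) 1173–1176.

[7] Y. Han, Cone sequential compactness, weak minimal point sets, and applications to set optimization problems, preprint, arXiv:2612.31957, 2026.

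[8] M.A. Krasnosel'skii, Positive Solutions of Operator Equations, Noordhoff, Groningen, 1964.

[9] E. Miglierina, E. Molho, Convergence of minimal sets in convex vector optimization, SIAM J. Optim. 15 (2005) 513–526.

[10] A.B. Németh, Between Pareto efficiency and Pareto ε-efficiency, Optimization 20 (1989) 615–637.

[11] R.R. Phelps, Support cones in Banach spaces and their applications, Adv. Math. 13 (1974) 1–19.

[12] T. Tanaka, A new approach to approximation of solutions in vector optimization problems, in: Proceedings of APORS '94, World Scientific, Singapore, 1995, pp. 497–504.

[13] M. Volle, J.-B. Hiriart-Urruty, C. Zălinescu, When some variational properties force convexity, ESAIM Control Optim. Calc. Var. 19 (2013) 701–709.
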